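# Proper Learning of Scalar Linear Dynamical Systems and ARMA Models in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a dynamical model of prescribed order to data is a basic task of machine learning and time series analysis. The fitting criteria are nonconvex. The known efficient methods assume that the data come from a model of that order, or return a larger model, or lose a factor in the error, while exhaustive search is exponential in the order. In this paper we show that the exponential cost can be avoided. For any nonzero record of length $T$, we find an ARMA model of prescribed orders at most $k$ whose Whittle log-likelihood is within $\varepsilon$ of the global optimum, in time $\exp(O(\log^3(kT/\varepsilon)))$. A corresponding result is proved for least-squares fitting of a stable scalar linear system with $k$ states and bounded gain. No stability margin or separation of the poles is required. Agnostic proper learners, which use one trajectory of polynomial length, are derived for both classes. Applications to minimal covariance realization and to model reduction are given. As far as we know, these are the first algorithms that reach the optimal error up to $\varepsilon$, at the prescribed order, in time subexponential in that order.

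## I. Introduction

Learning a linear dynamical system is one of the oldest problems of sequence modeling. It may be stated as follows. Given a record of observations and an integer $k$, find a stable model with $k$ states that explains the record almost as well as the best such model. A learner is called proper if its output has at most $k$ states. It is called agnostic if the data need not come from a model in the class.

The criterion is not convex in the parameters, and the efficient algorithms in the literature give up one of these requirements. Gradient descent [1] and methods based on Hankel matrices [2], [3] have polynomial guarantees when the data are generated by a system of the given order, under conditions on its poles or on its observability and controllability. Long autoregressions [4] and spectral filtering [5] compete with models of order $k$ on much more general data, but the predictors they return belong to larger classes. Hankel-norm approximation [6] keeps the order, but it does not minimize the squared error.

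Global optima can be computed by searching a grid of poles, or by solving algebraic equations for all stationary points [7], [8]. The first approach is exponential in $k$, and we know of no subexponential bound for the second. On the negative side, optimal scalar $H_\infty$ approximation of prescribed order has recently been proved NP-hard [9]. That result excludes, unless P = NP, a running time polynomial in the number of digits of accuracy. It leaves open the inverse-polynomial accuracy that is relevant to learning from samples.

The same difficulty appears in moment matching. Kalman [10] asked for the smallest stochastic model with given covariances up to lag $n$. Models of order $n$ are obtained by convex optimization [11]. However, every order between about $n/2$ and $n$ is the minimal one on some open set of data [12], and the known description of the minimal order is a nonconvex rank minimization [13].

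It has thus remained open whether agnostic proper learning of these models requires time exponential in the order. We prove that, for scalar signals, it does not. We sort the candidate poles and zeros by their angle and cut the list at any point. The roots on one side can affect the logarithm of the frequency response on the other side in only quasi-polynomially many distinguishable ways. A dynamic program can therefore sweep once over the frequencies while keeping a short list of partial models.

Several ingredients have precedents. The compression of a logarithmic potential away from its sources underlies the fast multipole method [14]. Counting analytic functions by their rounded Taylor coefficients is classical [15], and rounded power sums of parameters were used in [16] to construct covers of sums of indicators. Trimming the states of a dynamic program goes back to [17]. Tables indexed by the interaction across a cut are used in [18], [19].

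The paper first formulates the fitting problems, together with an auxiliary problem on a frequency grid. We then prove that small representative sets exist at each cut, and use them to solve the grid problem. Error bounds for likelihood and least-squares fitting follow, and then the statistical guarantees. Two further applications close the paper.

## II. Problem formulation

In this section we fix the model classes and the criteria. The variable $z$ denotes the unit delay. For $0<\rho<1$, let $\mathcal S_k^\rho$ be the set of real polynomials
$$
a(z)=\prod_{l=1}^k(1-\lambda_lz),\qquad |\lambda_l|\le\rho ,
$$
and let $\mathcal S_k=\bigcup_{\rho<1}\mathcal S_k^\rho$. We call the $\lambda_l$ the modes of $a$, and allow them to be zero. For $|z|\le1$ we put $\log a(z)=\sum_l\operatorname{Log}(1-\lambda_lz)$, with the principal branch.

A stable scalar system of order $k$ is
$$
x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t+Du_t,\qquad x_0=0,
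$$
where $A\in\mathbb R^{k\times k}$ has spectral radius less than one. Its transfer function is $H(z)=D+zC(I-zA)^{-1}B=\sum_{t\ge0}h_tz^t$. These functions form the class
$$
\mathcal H_k=\{b/a:\ a\in\mathcal S_k,\ b\in\mathbb R[z],\ \deg b\le k\},
$$
and the companion form recovers $(A,B,C,D)$ from $b/a$.

The gain $\|H\|_\infty$ is the maximum of $|H|$ on the unit circle. We write $\mathcal H_k(\Gamma)$ for the members of gain at most $\Gamma$, and $\mathcal H_k^\rho(\Gamma)$ when also $a\in\mathcal S_k^\rho$. The dilation $f_\rho(z)=f(\rho z)$ maps $\mathcal S_k$ into $\mathcal S_k^\rho$ and $\mathcal H_k(\Gamma)$ into $\mathcal H_k^\rho(\Gamma)$. Finally,
$$
\langle g\rangle=\frac1\pi\int_0^\pi g\,d\theta ,
$$
where functions of $z$ are evaluated at $e^{i\theta}$. For even $g$ this is the mean over the whole circle.

**Definition II.1 (Order $k$ fitting problems).**

(a) Given $u_t,y_t\in[-1,1]$ for $0\le t<T$, minimize
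$$
E(H)=\sum_{t=0}^{T-1}\Big(y_t-\sum_{j=0}^th_ju_{t-j}\Big)^2
$$
over $\mathcal H_k(\Gamma)$, up to an additive error $\varepsilon$.

(b) Given a nonzero real record $y_0,\dots,y_{T-1}$, let $\Phi_T(\theta)=T^{-1}|\sum_ty_te^{it\theta}|^2$ be its periodogram. For $p,q\le k$, an ARMA$(p,q)$ spectrum is a function $\Psi=\sigma^2|b/a|^2$ with $a\in\mathcal S_p$, $b\in\mathcal S_q$ and $\sigma>0$. Minimize Whittle's negative log-likelihood [20]
$$
W(\Psi)=\frac T2\big\langle\log\Psi+\Phi_T/\Psi\big\rangle
$$
over these spectra, up to an additive error $\varepsilon$.

Both problems will be reduced to the following one. For $v\in\mathbb C^r$, $|v|$ is the largest modulus of a coordinate.

**Definition II.2 (Grid problem).** Divide $[0,\pi]$ into $N$ equal cells with midpoints $\theta_1,\dots,\theta_N$. We are given degrees $0\le k_1,\dots,k_r\le k$, radii $\rho_1,\dots,\rho_r\le1-1/\tau$, and functions $\ell_j:\mathbb C^r\to[0,\infty)$ satisfying
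$$
\ell_j(v)\le e^{\Lambda|v-v'|}\,\ell_j(v')\qquad\text{for all }v,v'. \tag{1}
$$
Find $a_s\in\mathcal S_{k_s}^{\rho_s}$, $s=1,\dots,r$, for which
$$
J=\sum_{j=1}^N\ell_j\big(\log a_1(e^{i\theta_j}),\dots,\log a_r(e^{i\theta_j})\big)
$$
is at most $e^\varepsilon$ times its minimum.

Throughout, $r$ is a constant, $k,\Lambda,\Gamma\ge1$, $\tau,N,T\ge2$ and $0<\varepsilon\le1/2$. We abbreviate
$$
\operatorname{QP}(X)=\exp\big(O(\log^3X)\big),
$$
a bound that is unchanged when $X$ is replaced by a fixed power of $X$. Running time counts real arithmetic operations, comparisons, and evaluations of elementary functions and of the losses. Each loss used below can itself be evaluated with polynomially many operations.

## III. Existence of small representative sets

Before treating the grid problem, we replace its continuous parameters by a finite dictionary and bound the interaction between two parts of a solution.

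**Lemma III.1.** *Let $\eta=\varepsilon/(4k\tau\Lambda)$. Restricting all modes to the lattice $\eta(\mathbb Z+i\mathbb Z)$ increases the minimum of $J$ by a factor of at most $e^{\varepsilon/2}$.*

*Proof.* Round the real and imaginary parts of every mode toward zero. This respects conjugation, does not increase the modulus, and moves the mode by at most $2\eta$. For $|z|=1$ and $|\lambda|\le1-1/\tau$, the derivative of $\operatorname{Log}(1-\lambda z)$ in $\lambda$ has modulus at most $\tau$. Each $\log a_s$ therefore changes by at most $2k\tau\eta$, and (1) applies. ∎

An *atom* is a pair $(s,\lambda)$, where $\lambda\ne0$ is a lattice point with $|\lambda|\le\rho_s$ and $\operatorname{Im}\lambda\ge0$. It stands for the factor $1-\lambda z$ of $a_s$ if $\lambda$ is real, and for $(1-\lambda z)(1-\bar\lambda z)$ otherwise. There are $M=O(\eta^{-2})$ atoms, and we may assume $M\ge1$. We number them so that their angles $\arg\lambda$ satisfy
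$$
0\le\varphi_1\le\dots\le\varphi_M\le\pi .
$$

A *configuration* $\mathbf x\in\mathbb Z_{\ge0}^M$ gives the multiplicity of each atom, and so determines $r$ real polynomials. Let $\deg\mathbf x$ be the vector of their degrees, and let $v_j(\mathbf x)\in\mathbb C^r$ be the vector of their logarithms at $e^{i\theta_j}$. Both are additive in $\mathbf x$. We call $\mathbf x$ *admissible* if $\deg\mathbf x\le(k_1,\dots,k_r)$ coordinatewise.

Fix a cut $\nu\in\{1,\dots,M\}$, and put
$$
I_\nu^-=\{j:\theta_j\le\varphi_\nu\},\qquad I_\nu^+=\{j:\theta_j>\varphi_\nu\}.
$$
A configuration is *lower* if it uses only the atoms $1,\dots,\nu$, and *upper* if it uses only the others. Given $0<\delta\le 1/2$, two lower configurations are *close* if they have the same degree vector and their values $v_j$ differ by at most $\delta$ for all $j\in I_\nu^+$. Closeness of upper configurations is defined in the same way with $I_\nu^-$. Thus configurations are compared only on the opposite side of the cut.

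**Theorem III.2.** *At every cut, a family of admissible lower configurations in which no two are close has at most*
$$
Q=\exp\big(O(\log N\cdot\log^2(k\tau N/\delta))\big)
$$
*members. The same holds for upper configurations.*

*Proof.* Write $\varphi=\varphi_\nu$. Each of the $r$ polynomials of an admissible lower configuration gives a function
$$
g(\theta)=\sum_l\operatorname{Log}(1-\lambda_le^{i\theta}),\qquad|\arg\lambda_l|\le\varphi,
$$
with at most $k$ terms. For complex $\theta$ with $\varphi<\operatorname{Re}\theta<2\pi-\varphi$, no $\lambda_le^{i\theta}$ is a positive real number. Hence $g$ is analytic in this strip.

Consider the intervals $[\varphi+d,\varphi+2d]$, where $d=2^{-m}(\pi-\varphi)$, $m=1,2,\dots$, and $d\ge1/N$. There are at most $\log_2(\pi N)$ of them. The part of $[\varphi,\pi]$ that they leave uncovered is an interval shorter than $2/N$, so it contains at most one grid point.

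Take one of these intervals, and the disc of radius $d$ about its midpoint $\theta^\circ$. Since $d\le(\pi-\varphi)/2$, every $\theta$ in the disc satisfies
$$
\varphi+\frac d2\le\operatorname{Re}\theta\le2\pi-\varphi-\frac d2,\qquad|\operatorname{Im}\theta|\le\frac\pi2 .
$$
The argument of $\lambda_le^{i\theta}$ then lies in $[d/2,\,2\pi-d/2]$, and therefore
$$
\frac1{\pi N}\le\sin\frac d2\le|1-\lambda_le^{i\theta}|\le1+e^{\pi/2}<6 .
$$
It follows that $|g|\le G:=k(\log(6N\tau)+\pi)$ on the disc. The same bound holds at every real $\theta$, where $1/\tau\le|1-\lambda_le^{i\theta}|\le2$.

Expand $g$ in powers of $(\theta-\theta^\circ)/d$. By Cauchy's estimate, all coefficients have modulus at most $G$. On the interval, the variable has modulus at most $1/2$. With $n=\lceil\log_2(8G/\delta)\rceil$, the terms after the first $n$ thus contribute at most $2G2^{-n}\le\delta/4$.

Now partition $\mathbb C$ into squares of diameter $\delta/4$. For each interval, record the squares that contain the first $n$ coefficients. Record also the square that contains the value of $g$ at the uncovered grid point, if there is one. Two functions with the same record differ at every grid point of $[\varphi,\pi]$ by at most
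$$
\frac\delta4\sum_{l\ge0}2^{-l}+2\cdot\frac\delta4=\delta .
$$
A record has $O(n\log N)$ entries, each with $O((G/\delta)^2)$ possible values. Two configurations with the same $r$ records and the same degree vector are close, and there are at most $(k+1)^r$ degree vectors. This proves the first assertion.

For an upper configuration, put $\tilde a(z)=a(-z)$. The nonzero modes of $\tilde a$ have $|\arg\lambda|\le\pi-\varphi$, and $\log a(e^{i\theta})$ is the conjugate of $\log\tilde a(e^{i(\pi-\theta)})$. The grid is invariant under $\theta\mapsto\pi-\theta$, so the same count applies. ∎

## IV. A near-optimal solution by a sweep over frequency

The previous section bounds the number of ways in which one side of a cut can act on the other. We now turn this bound into an algorithm.

**Theorem IV.1.** *The grid problem can be solved in time $\operatorname{QP}(k\tau N\Lambda/\varepsilon)$.*

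Set $\delta=\varepsilon/(4M^2\Lambda)$. To *thin* a list of admissible lower or upper configurations, scan it and keep each member that is not close to a member already kept. By Theorem III.2 at most $Q$ members are kept, and every member of the list is close to one of them.

Let $\mathbf e_\nu$ be the $\nu$th unit vector, and split the cost as
$$
J=J_\nu^-+J_\nu^+,\qquad J_\nu^\pm(\mathbf x)=\sum_{j\in I_\nu^\pm}\ell_j(v_j(\mathbf x)).
$$
These sums are defined for all configurations, admissible or not. The algorithm makes two passes.

*Backward pass.* Put $\mathcal Y_M=\{0\}$. For $\nu=M-1,\dots,1$, list the admissible configurations $\mathbf y+m\mathbf e_{\nu+1}$ with $\mathbf y\in\mathcal Y_{\nu+1}$ and $0\le m\le k$. Thin this list at the cut $\nu$ to obtain $\mathcal Y_\nu$.

*Forward pass.* Put $\mathcal X_0=\{0\}$. For $\nu=1,\dots,M$, do the following.

1. List the admissible configurations $\mathbf x+m\mathbf e_\nu$ with $\mathbf x\in\mathcal X_{\nu-1}$ and $0\le m\le k$.
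2. Thin a copy of the list at the cut $\nu$, and assign each member of the full list to a kept member close to it. This divides the full list into at most $Q$ groups.
3. For every group and every $\mathbf y\in\mathcal Y_\nu$, put into $\mathcal X_\nu$ one member $\mathbf x$ of the group that minimizes $J_\nu^-(\mathbf x+\mathbf y)$.

The output is the member of $\mathcal X_M$ with the least $J$. The proof of Theorem IV.1 needs one lemma for each pass.

**Lemma IV.2.** *For each admissible upper configuration $\mathbf y$ at the cut $\nu$, there is $\mathbf y'\in\mathcal Y_\nu$ with $\deg\mathbf y'=\deg\mathbf y$ and*
$$
|v_j(\mathbf y)-v_j(\mathbf y')|\le(M-\nu)\delta\qquad\text{for all }j\in I_\nu^- .
$$

*Proof.* This is clear for $\nu=M$. For $\nu<M$, write $\mathbf y=\tilde{\mathbf y}+m\mathbf e_{\nu+1}$, where $\tilde{\mathbf y}$ is upper at the cut $\nu+1$. By induction $\tilde{\mathbf y}$ has a representative $\tilde{\mathbf y}'\in\mathcal Y_{\nu+1}$, with error at most $(M-\nu-1)\delta$ on $I_{\nu+1}^-\supseteq I_\nu^-$. The configuration $\tilde{\mathbf y}'+m\mathbf e_{\nu+1}$ has the degree vector of $\mathbf y$, so it is admissible and is listed. Thinning adds an error of at most $\delta$. ∎

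**Lemma IV.3.** *Let $\mathbf x^*$ be admissible, and let $\mathbf x^*_{>\nu}$ be its part on the atoms after $\nu$. For $0\le\nu\le M$, there is $\mathbf x\in\mathcal X_\nu$ such that $\mathbf x+\mathbf x^*_{>\nu}$ is admissible and*
$$
J(\mathbf x+\mathbf x^*_{>\nu})\le e^{2\nu M\Lambda\delta}J(\mathbf x^*).
$$

*Proof.* For $\nu=0$ take $\mathbf x=0$. Suppose that $\tilde{\mathbf x}\in\mathcal X_{\nu-1}$ has the stated property, and put
$$
\mathbf x^\circ=\tilde{\mathbf x}+x^*_\nu\mathbf e_\nu,\qquad\mathbf y=\mathbf x^*_{>\nu}.
$$
Then $\mathbf x^\circ+\mathbf y=\tilde{\mathbf x}+\mathbf x^*_{>\nu-1}$ is admissible, so $\mathbf x^\circ$ is listed in step 1. Let $\mathbf y'$ be given by Lemma IV.2, and let $\mathbf x$ be the member chosen in step 3 for $\mathbf y'$ and the group of $\mathbf x^\circ$.

Since $\deg\mathbf x=\deg\mathbf x^\circ$, the configuration $\mathbf x+\mathbf y$ is admissible. Two members of a group differ by at most $2\delta$ on $I_\nu^+$, so (1) gives
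$$
J_\nu^+(\mathbf x+\mathbf y)\le e^{2\Lambda\delta}J_\nu^+(\mathbf x^\circ+\mathbf y).
$$
On $I_\nu^-$ we use Lemma IV.2, then the choice of $\mathbf x$, and then Lemma IV.2 again:
$$
\begin{aligned}
J_\nu^-(\mathbf x+\mathbf y)&\le e^{M\Lambda\delta}J_\nu^-(\mathbf x+\mathbf y')\\
&\le e^{M\Lambda\delta}J_\nu^-(\mathbf x^\circ+\mathbf y')\\
&\le e^{2M\Lambda\delta}J_\nu^-(\mathbf x^\circ+\mathbf y).
\end{aligned}
$$
Adding the two bounds completes the induction. ∎

*Proof of Theorem IV.1.* Apply Lemma IV.3 to an optimal admissible configuration, with $\nu=M$. The output is within a factor $e^{2M^2\Lambda\delta}=e^{\varepsilon/2}$ of the lattice optimum. By Lemma III.1 it is within a factor $e^\varepsilon$ of the true optimum.

We have $|\mathcal Y_\nu|\le Q$ and $|\mathcal X_\nu|\le Q^2$, so the number of operations is polynomial in $k,M,N$ and $Q$. Both $M$ and $1/\delta$ are polynomial in $k\tau\Lambda/\varepsilon$, and Theorem III.2 gives the time bound. ∎

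## V. Error bounds for likelihood and least-squares fitting

With the grid problem solved, we return to Definition II.1. Its classes contain models with modes arbitrarily near the unit circle. In each case we shall see that a small dilation costs little.

**Theorem V.1.** *Let $\Phi\not\equiv0$ be a nonnegative even trigonometric polynomial of degree at most $n$, where $n\ge1$, and put $V(w)=\langle|w|^2\Phi\rangle$. For $p,q\le k$, one can find in time $\operatorname{QP}(kn/\varepsilon)$ polynomials $\hat a\in\mathcal S_p$ and $\hat b\in\mathcal S_q$ with*
$$
V(\hat a/\hat b)\le e^\varepsilon\inf_{a\in\mathcal S_p,\ b\in\mathcal S_q}V(a/b).
$$
*Consequently, problem (b) can be solved in time $\operatorname{QP}(kT/\varepsilon)$.*

*Proof.* By the Fejér–Riesz theorem, $\Phi=g|Y|^2$ with $g>0$ and $Y(z)=\prod_{l=1}^n(1-\lambda_lz)$, $|\lambda_l|\le1$. For $|\zeta|\le1$,
$$
|1-\rho\zeta|^2-\rho|1-\zeta|^2=(1-\rho)(1-\rho|\zeta|^2)\ge0 .
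$$
Hence $|Y|^2\le\rho^{-n}|Y_\rho|^2$ on the circle. By Parseval's identity, dilation does not increase the $L^2$ norm of the analytic function $wY$, where $w=a/b$. Therefore
$$
V(w_\rho)\le\rho^{-n}V(w).
$$
Take $\rho=e^{-\varepsilon/(4n)}$, so that $\tau=1/(1-\rho)=O(n/\varepsilon)$. Restricting to $a\in\mathcal S_p^\rho$ and $b\in\mathcal S_q^\rho$ then costs a factor of at most $e^{\varepsilon/4}$.

For such $a$ and $b$, the function $\log|a/b|^2$ is $4k\tau$-Lipschitz in $\theta$. Choose $N=\lceil8\pi k\tau/\varepsilon\rceil$, let $\mu_j$ be the integral of $\Phi/\pi$ over the $j$th cell, and put
$$
\ell_j(v)=\mu_j\,e^{2\operatorname{Re}(v_1-v_2)} .
$$
Condition (1) holds with $\Lambda=4$, and $e^{-\varepsilon/4}\le J/V\le e^{\varepsilon/4}$ on the restricted class. Theorem IV.1 with accuracy $\varepsilon/4$ proves the first assertion.

For the second, take $\Phi=\Phi_T$. Jensen's formula gives $\langle\log|a|\rangle=\langle\log|b|\rangle=0$, so
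$$
W=\frac T2\Big(\log\sigma^2+\frac{V(a/b)}{\sigma^2}\Big).
$$
The best variance is $\sigma^2=V(a/b)$, which is computed from a linear Lyapunov equation. It gives $W=\frac T2(1+\log V(a/b))$. It remains to apply the first assertion with accuracy $2\varepsilon/T$. ∎

**Theorem V.2.** *Problem (a) can be solved in time $\operatorname{QP}(kT\Gamma/\varepsilon)$.*

Here the zeros of the model may lie anywhere, and the criterion involves a finite time window. We first prove a general result that handles the zeros. The window will be handled by a second rational function.

**Theorem V.3.** *Let $\rho=1-1/\tau$ and $1\le\Gamma_1,\dots,\Gamma_r\le\Gamma$. Let $L(\theta,w)$ be defined for $\theta\in[0,\pi]$ and $w\in\mathbb C^r$ with $|w_s|\le\Gamma_s$. Assume that $0\le L\le\Lambda$ and that $L$ is $\Lambda$-Lipschitz in $(\theta,w)$ for the maximum norm. Then*
$$
\mathcal L(f)=\big\langle L(\theta,f_1,\dots,f_r)\big\rangle
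$$
*can be minimized over $f_s\in\mathcal H_k^\rho(\Gamma_s)$, up to an additive error $\varepsilon$, in time $\operatorname{QP}(k\tau\Gamma\Lambda/\varepsilon)$.*

We need the following form of the classical Bernstein–Walsh estimate [21].

**Lemma V.4.** *If $f\in\mathcal H_k^\rho(\Gamma)$ and $\rho=1-1/\tau$, then $|f'(z)|\le33k\tau\Gamma$ for $|z|\le1$.*

*Proof.* Let $\lambda_1,\dots,\lambda_k$ be the modes of the denominator, and put $B(z)=\prod_l(z-\bar\lambda_l)/(1-\lambda_lz)$. The function $f/B$ is analytic for $|z|\ge1$, including infinity, and is bounded by $\Gamma$ on the circle. Thus $|f|\le\Gamma|B|$ outside the disc.

Let $|z|=1+d$ with $d=1/(12k\tau)$. Then $|1-\lambda_lz|\ge(1-|\lambda_l|)/2$, and
$$
\Big|\frac{z-\bar\lambda_l}{1-\lambda_lz}\Big|^2=1+\frac{(|z|^2-1)(1-|\lambda_l|^2)}{|1-\lambda_lz|^2}\le1+24d\tau=1+\frac2k .
$$
So $f$ is analytic and bounded by $e\Gamma$ on $|z|\le1+d$. Cauchy's estimate gives $|f'|\le e\Gamma/d\le 33k\tau\Gamma$ on the unit disc. ∎

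*Proof of Theorem V.3.* After rescaling the $w_s$ and replacing $\Lambda$ by $\Lambda\Gamma$, we may assume that every $\Gamma_s=1$. Put
$$
\eta=\frac\varepsilon{12\Lambda},\qquad\gamma=\frac\eta{33k\tau},\qquad\kappa=\frac\gamma{4rk}.
$$

*Step 1: a normal form.* Let $f$ be any feasible tuple. Its nonzero numerators have at most $rk$ zeros in total. For each zero $\zeta\neq0$, the condition $\big|\log|\zeta|-\log\xi\big|<\kappa$ excludes an interval of values of $\log\xi$ of length $2\kappa$. The total excluded length is at most $\gamma/2$, so some $\xi\in[e^{-\gamma},1]$ is not excluded.

Replace each $f_s(z)$ by $f_s(\xi z)$. By Lemma V.4, this changes $f_s$ on the circle by at most $\eta$. Then replace each component of gain less than $\eta$ by the constant $\eta$, which changes it by at most $2\eta$.

Every zero now has modulus at most $e^{-\kappa}$ or at least $e^\kappa$. On the circle, each component therefore has the form
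$$
g\,z^m\,\frac{\overline{b^-(z)}\;b^+(z)}{a(z)},\qquad b^-\in\mathcal S_m^{e^{-\kappa}},\quad b^+\in\mathcal S_{k-m}^{e^{-\kappa}},\quad a\in\mathcal S_k^\rho, \tag{2}
$$
with $g$ real and $0\le m\le k$. Indeed, $z^m\overline{b^-(z)}=z^mb^-(1/z)$ is the monic polynomial that carries the zeros inside the disc. Conversely, every expression (2) is a member of $\mathcal H_k$ with denominator $a$.

The mean of the log modulus of (2) is $\log|g|$, and its gain is at most $|g|(2\tau)^k$. Hence $\eta(2\tau)^{-k}\le|g|\le1$. Round $|g|$ down to an integer power of $e^{-\eta}$, which changes the component by at most $\eta$. We obtain a feasible tuple $\tilde f$ within $4\eta$ of $f$. Its *shape* $(g_s,m_s)_{s\le r}$ belongs to a list of polynomial length that does not depend on $f$.

*Step 2: one grid problem for each shape.* The logarithmic derivative in $\theta$ of any function (2) is bounded by $\Omega=k+2k/\kappa+k\tau$. Take $N=\lceil\pi\Omega/(2\eta)\rceil$. Within a cell, both $\theta$ and the logarithm of (2) then differ from their midpoint values by at most $\eta$.

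Fix a shape, and use the $3r$ polynomials $b_s^-,b_s^+,a_s$ as unknowns. If $v_s^-,v_s^+,v_s^0$ are their logarithms at $e^{i\theta_j}$, the value of the $s$th function there is
$$
w_s=g_se^{im_s\theta_j}\exp\big(\overline{v_s^-}+v_s^+-v_s^0\big).
$$
Let $\Pi$ be the radial projection of each coordinate onto the closed unit disc. With $P=4N\Lambda/\eta$, define
$$
\ell_j=\frac1N\Big[1+L(\theta_j,\Pi w)+P\sum_{s=1}^r\max(0,\log|w_s|)\Big].
$$
The map $u\mapsto\Pi e^u=\exp(\min(\operatorname{Re}u,0)+i\operatorname{Im}u)$ is $1$-Lipschitz. The bracket is thus $3(\Lambda+rP)$-Lipschitz in $v$. It is also at least one, so (1) holds with that constant.

Apply Theorem IV.1 with accuracy $\eta$ to every shape, and let $\hat f$ be the result with the least $J$. All parameters are polynomially bounded, which gives the stated running time.

*Step 3: the error.* The tuple $\tilde f$ has no penalty term, and within a cell it stays within $\eta$ of its midpoint value. Thus $J(\tilde f)\le1+\mathcal L(f)+5\Lambda\eta$, and also $J(\tilde f)\le2\Lambda$. Since $J(\hat f)\le e^\eta J(\tilde f)\le(1+2\eta)J(\tilde f)$, we get
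$$
J(\hat f)\le1+\mathcal L(f)+9\Lambda\eta,\qquad J(\hat f)\le4\Lambda .
$$
The second bound and the choice of $P$ give $\log|\hat f_s|\le\eta$ at every grid point. Hence $\|\hat f_s\|_\infty\le e^{2\eta}$.

We output the feasible tuple $e^{-2\eta}\hat f$. On the $j$th cell it equals its own projection, so it is within $3\eta$ of $\Pi\hat f(e^{i\theta_j})$. Therefore
$$
\mathcal L(e^{-2\eta}\hat f)\le J(\hat f)-1+3\Lambda\eta\le\mathcal L(f)+\varepsilon .
$$
As $f$ was arbitrary, the theorem follows. ∎

*Proof of Theorem V.2.* For $H\in\mathcal H_k(\Gamma)$ we have $|h_t|\le\Gamma$, so $|\hat y_t|\le T\Gamma$ for $t<T$. Dilation by $\rho=1-1/\tau$ changes each of these outputs by at most $T^2\Gamma/\tau$. It thus changes $E$ by at most $4T^4\Gamma^2/\tau$. With $\tau=8T^4\Gamma^2/\varepsilon$, it suffices to minimize over $\mathcal H_k^\rho(\Gamma)$ up to $\varepsilon/2$.

Let $U,Y,\hat Y$ be the polynomials with coefficients $u_t,y_t,\hat y_t$ for $0\le t<T$. For any $F\in\mathcal H_k$, the first $T$ coefficients of $HU-Y-z^TF$ are $\hat y_t-y_t$. Parseval's identity gives
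$$
E(H)\le\big\langle|HU-Y-z^TF|^2\big\rangle, \tag{3}
$$
with equality for $F=z^{-T}(HU-\hat Y)$.

If $H=b/a$, then $bU-a\hat Y$ has degree less than $k+T$ and is divisible by $z^T$. This $F$ therefore has denominator $a$ and a numerator of degree less than $k$. Its gain is at most $2T^2\Gamma$.

Consequently, the infimum of the right side of (3) over $H\in\mathcal H_k^\rho(\Gamma)$ and $F\in\mathcal H_k^\rho(2T^2\Gamma)$ equals the infimum of $E$ over $\mathcal H_k^\rho(\Gamma)$. The integrand is bounded and Lipschitz, with constants polynomial in $T\Gamma$. Apply Theorem V.3 with $r=2$ and accuracy $\varepsilon/2$, and return the first component. By (3), it has the required error. ∎

## VI. Statistical properties of the proposed learners

So far the data have been arbitrary. We now draw them from a stationary process, which need not have a rational spectrum, and bound the population error.

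Let $\xi_t=(u_t,y_t)^\top$ be a zero-mean stationary Gaussian process with covariances $C_j=\mathbb E[\xi_{t+j}\xi_t^\top]$ and spectrum $\Phi(\theta)=\sum_jC_je^{ij\theta}$. Write $|C|$ for the largest modulus of an entry. We assume that, for a known $K\ge1$,
$$
\sum_{j\in\mathbb Z}(1+|j|)\,|C_j|\le K. \tag{4}
$$
The risk of a system and the Kullback–Leibler divergence rate of a spectrum are
$$
R(H)=\mathbb E\Big(y_t-\sum_{j\ge0}h_ju_{t-j}\Big)^2,\qquad
\operatorname{KL}(\Psi)=\frac12\Big\langle\frac{\Phi_{yy}}\Psi-1-\log\frac{\Phi_{yy}}\Psi\Big\rangle .
$$

**Theorem VI.1.** *Under (4), each of the following can be achieved from one trajectory, with probability at least $0.99$.*

*(i) From $O(K^4\Gamma^8/\varepsilon^4)$ observations, in time $\operatorname{QP}(kK\Gamma/\varepsilon)$, one finds $\hat H\in\mathcal H_k(\Gamma)$ with*
$$
R(\hat H)\le\inf_{H\in\mathcal H_k(\Gamma)}R(H)+\varepsilon .
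$$

*(ii) Suppose also that $\Phi_{yy}\ge1/K$, and let $p,q\le k$. From $O(K^8/\varepsilon^4)$ observations of $y$, in time $\operatorname{QP}(kK/\varepsilon)$, one finds an ARMA$(p,q)$ spectrum $\hat\Psi$ with*
$$
\operatorname{KL}(\hat\Psi)\le\inf_\Psi\operatorname{KL}(\Psi)+\varepsilon,
$$
*where the infimum is over all ARMA$(p,q)$ spectra.*

*Proof.* We first estimate the spectrum to a uniform accuracy $\alpha\le1$. Let $m=\lceil2K/\alpha\rceil$ and $T\ge2m$. For $0\le j\le m$, let $\hat C_j$ be the average of the $T-j$ available products $\xi_{t+j}\xi_t^\top$. Put $\hat C_{-j}=\hat C_j^\top$ and $\hat\Phi=\sum_{|j|\le m}\hat C_je^{ij\theta}$.

By the Gaussian fourth-moment formula and (4), each entry of $\hat C_j$ has variance at most $2K^2/(T-j)\le4K^2/T$. Hence
$$
\mathbb E\sum_{|j|\le m}|\hat C_j-C_j|\le\frac{24mK}{\sqrt T},\qquad\sum_{|j|>m}|C_j|\le\frac\alpha2 .
$$
By Markov's inequality, $T=O(K^4/\alpha^4)$ observations give $\sup_\theta|\hat\Phi-\Phi|\le\alpha$ with probability at least $0.99$. We work on this event.

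(i) We have $R(H)=\langle L(\theta,H)\rangle$, where
$$
L(\theta,w)=\Phi_{yy}-2\operatorname{Re}(\bar w\,\Phi_{yu})+|w|^2\Phi_{uu}\ge0 .
$$
Dilation by $\rho=1-1/\tau$ changes the mean of the middle term by at most $2\Gamma\sum_{j\ge0}(1-\rho^j)|C_j|\le2\Gamma K/\tau$. For the last term, let $\mathcal P_\rho$ denote convolution with the Poisson kernel. Since $|H_\rho|^2\le\mathcal P_\rho|H|^2$ and $\Phi_{uu}\ge0$,
$$
\langle|H_\rho|^2\Phi_{uu}\rangle\le\langle|H|^2\,\mathcal P_\rho\Phi_{uu}\rangle\le\langle|H|^2\Phi_{uu}\rangle+\Gamma^2K/\tau .
$$
With $\tau=12\Gamma^2K/\varepsilon$, we obtain $R(H_\rho)\le R(H)+\varepsilon/4$.

Take $\alpha=\varepsilon/(16\Gamma^2)$, and define $\hat L$ from $\hat\Phi$ in the same way. Then $|\hat L-L|\le\varepsilon/4$ for $|w|\le\Gamma$. The function $1+\hat L$ is nonnegative, bounded and Lipschitz, with polynomial constants. Apply Theorem V.3 to it with accuracy $\varepsilon/4$. The dilation, the optimization and the two passages between $L$ and $\hat L$ each cost at most $\varepsilon/4$.

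(ii) Put $\beta=\varepsilon/2$ and $\alpha=\beta/(2K)$, so that $e^{-\beta}\le\hat\Phi_{yy}/\Phi_{yy}\le e^\beta$. Let $V(w)=\langle|w|^2\Phi_{yy}\rangle$, and define $\hat V$ likewise from $\hat\Phi_{yy}$. For $\Psi=\sigma^2|b/a|^2$,
$$
2\operatorname{KL}(\Psi)+\langle\log\Phi_{yy}\rangle=\frac{V(a/b)}{\sigma^2}-1+\log\sigma^2 . \tag{5}
$$
The infimum of (5) is $\log\inf V(a/b)$.

Apply Theorem V.1 to $\hat\Phi_{yy}$ with accuracy $\beta$, and put $\hat\sigma^2=\hat V(\hat a/\hat b)$. Then $V(\hat a/\hat b)\le e^\beta\hat\sigma^2$ and $\hat\sigma^2\le e^{2\beta}\inf V$. Thus (5) exceeds its infimum by at most $e^\beta-1+2\beta\le2\varepsilon$, as required. ∎

## VII. Applications in realization and reduction tasks

Theorem V.3 also accommodates constraints that must hold at every frequency. We give two examples, which rest on one observation. Let $g\ge0$ be $\Omega$-Lipschitz on $[0,\pi]$, with $\Omega\ge1$, and let $0<\beta\le1$. Then
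$$
\max g>\beta\quad\Longrightarrow\quad\langle g\rangle>\frac{\beta^2}{4\pi\Omega}, \tag{6}
$$
because $g>\beta/2$ on an interval of length $\beta/(2\Omega)$.

### A. Covariance realization of least order

A function $f=c_0/2+\sum_{j\ge1}c_jz^j$ in $\mathcal H_k$ is *positive real* if $\operatorname{Re}f\ge0$ on the circle. In that case $2\operatorname{Re}f$ is a rational spectrum of order at most $k$, with covariances $c_j=c_{-j}$. Given $n\ge1$ and data $\hat c_j=\hat c_{-j}\in[-1,1]$ for $|j|\le n$, put
$$
\Delta(f)^2=\sum_{|j|\le n}(c_j-\hat c_j)^2 .
$$

**Theorem VII.1.** *The misfit $\Delta$ can be minimized over all positive real $f\in\mathcal H_k$, up to an additive error $\varepsilon$, in time $\operatorname{QP}(kn/\varepsilon)$.*

*Proof.* Let $n'=2n+1$. We need only compete with those positive real $f$ for which $\Delta(f)\le\Delta(0)\le\sqrt{n'}$. They satisfy $|c_j|\le c_0\le2n'$ for every $j$.

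Take $\tau=6n'^3/\varepsilon$ and $\rho=1-1/\tau$. Then $f_\rho$ is positive real and $\Delta(f_\rho)\le\Delta(f)+\varepsilon/3$. Both $f_\rho$ and its tail $\sum_{j>n}c_j\rho^jz^{j-n-1}$ belong to $\mathcal H_k^\rho(\Gamma)$ with $\Gamma=2n'\tau$, by the degree argument that follows (3).

Let $\hat\Phi=\sum_{|j|\le n}\hat c_je^{ij\theta}$, $\Omega=33k\tau\Gamma$ and $P=500\,\Omega(n'+1)/\varepsilon^2$. Apply Theorem V.3, with accuracy $\varepsilon^2/9$, to
$$
\mathcal L(f,F)=\Big\langle\big(2\operatorname{Re}(f-z^{n+1}F)-\hat\Phi\big)^2+P\max(0,-\operatorname{Re}f)\Big\rangle .
$$
By Parseval's identity $\mathcal L(f,F)\ge\Delta(f)^2$, with equality when $f$ is positive real and $F$ is its tail. The output $(\hat f,\hat F)$ therefore satisfies $\Delta(\hat f)\le\Delta(f)+2\varepsilon/3$ for every competitor $f$.

Comparison with $(0,0)$ gives $\mathcal L(\hat f,\hat F)\le n'+1$. By Lemma V.4, (6) and the choice of $P$, this forces $\operatorname{Re}\hat f\ge-\varepsilon/6$. Hence $\hat f+\varepsilon/6$ is positive real and belongs to $\mathcal H_k$. The added constant changes $\Delta$ by at most $\varepsilon/3$. ∎

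Suppose that the data admit an exact positive real realization of order $k^*\ge1$. Run the algorithm for $k=1,2,\dots$ and stop when $\Delta\le\varepsilon$. The result has order at most $k^*$ and matches every given lag within $\varepsilon$. This solves Kalman's minimal realization problem to finite accuracy, although it does not compute the exact minimal order.

### B. Optimal model reduction

**Theorem VII.2.** *Let $G\in\mathcal H_n^\rho(1)$ be given, with $n\ge1$ and $\rho=1-1/\tau$. Let $\|\cdot\|$ be either the $H_2$ norm $\langle|\cdot|^2\rangle^{1/2}$ or the $H_\infty$ norm. Then $\|G-f\|$ can be minimized over all $f\in\mathcal H_k$, up to an additive error $\varepsilon$, in time $\operatorname{QP}(kn\tau/\varepsilon)$.*

*Proof.* The infimum $\mathrm{OPT}$ is at most one, so we need only compete with $\|f\|\le2$. Let $\tau'=132n\tau/\varepsilon$ and $\xi=1-1/\tau'$. Then $f_\xi\in\mathcal H_k^\xi(2\tau')$, and Lemma V.4 gives
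$$
\|G-f_\xi\|\le\|G-G_\xi\|_\infty+\|(G-f)_\xi\|\le\varepsilon/4+\|G-f\| .
$$
For the $H_2$ norm, apply Theorem V.3 on this class to $L=|w-G|^2$, with accuracy $\varepsilon^2/4$.

For the $H_\infty$ norm, note that on this class $|f-G|$ is $\Omega$-Lipschitz in $\theta$, with $\Omega=33n\tau+66k\tau'^2$. For each multiple $\gamma$ of $\varepsilon/4$ in $[0,2]$, apply Theorem V.3 to $L=\max(0,|w-G|-\gamma)$, with accuracy $\varepsilon^2/(256\,\Omega)$.

One of these values satisfies $\mathrm{OPT}+\varepsilon/4<\gamma\le\mathrm{OPT}+\varepsilon/2$, and for it the infimum of $\mathcal L$ is zero. By (6), the corresponding output has error at most $\gamma+\varepsilon/4$. Evaluate all outputs on a grid fine enough to underestimate their errors by at most $\varepsilon/4$, and return the best. ∎

This is consistent with [9], since our running time depends on $\tau$ and $1/\varepsilon$ themselves and not only on their numbers of digits.

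## VIII. Conclusion

We have shown that scalar linear systems and ARMA models of prescribed order can be fitted to within $\varepsilon$ of the global optimum, and learned properly in the agnostic setting, in quasi-polynomial time. The proof combines a bound on the interaction across a frequency cut with a dynamic program. The same method gives near-optimal covariance realizations and reduced models.

The algorithms establish a complexity bound and are not meant for practical use in their present form. We have not obtained polynomial time, and we do not know whether it is possible. The exact Gaussian likelihood of a short record, and systems with several inputs and outputs, are also left open.
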